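# Fixed Observation Paths Nearly Match Adaptive Acquisition for Answer-Stability Halting with Additive Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping rules for long-video question answering often fix the observation order and decide only when to halt. We ask how much this loses against a policy that also chooses each frame from what it has seen. We assume known, finitely supported frame laws and a full-view answer that is the argmax of $M$ scores, each a sum over frames. Suppose some adaptive policy has expected cost $C$ and disagrees with that answer with probability $\alpha$. If the frames are independent given a coarse index, some fixed path with threshold stopping has disagreement at most $(1+\gamma)\alpha$ and expected cost $\mathrm{poly}(M,1/\gamma)\,C$. The factor does not depend on video length, frame laws, frame costs, or $\alpha$. It holds even when the fixed path pays again for all its frames at every look. If the frames are independent only given one of $R$ hidden classes, an efficient algorithm that is given $(C,\alpha)$ attains the factor $\mathrm{poly}(M,R,1/\gamma,\log(1/\alpha))$. Lower bounds show that each of these four parameters must appear, the last already with one hidden bit.

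## 1 Introduction

An active video system makes two decisions: which frame to inspect next, and whether its answer is ready. Stability-Based Halting (SBH; Anonymous, 2027) fixes the first decision from a coarse index. It calibrates the second so that early answers rarely disagree with an expanded reference view. Its efficiency analysis compares stopping times on that one path, and it leaves joint optimization of acquisition and stopping open.

A fixed path has two apparent handicaps. It cannot follow a lead found in an earlier frame. When each look rescores all accumulated frames, it also pays for the same evidence repeatedly. Can it still compete with a policy that chooses frames freely and pays for each only once?

We answer this for *additive evidence*, where the reference answer is determined by sums of per-frame contributions. The model includes pooled per-frame logits and a single softmax-attention layer with a linear readout. It excludes general deep scorers, and it takes the frame laws as known. We obtain three results.

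- **Independent frames give a constant gap.** With risk inflated by $1+\gamma$, a fixed path is within a constant factor of every adaptive policy at every risk level. The constant depends only on $\gamma$ and the number of score comparisons (Theorem 1, an existence result).
- **Hidden classes give a polylogarithmic gap.** If frames are independent given one of $R$ hidden classes, an efficient construction loses a further factor polynomial in $R$ and $\log(1/\alpha)$ (Theorem 2).
- **These dependences are necessary.** One hidden bit already forces a factor $\Omega(\log(1/\alpha))$. The risk slack and the convexity of the answer regions are also needed (Theorem 3).

## 2 Related Work

**Calibrated early stopping.** Schuster et al. (2021; 2022) and Wu et al. (2025) calibrate exits against a full computation. SBH does so along prefixes of video evidence. These methods take the sequence of computations as given, whereas our benchmark optimizes it.

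**Exact sequential evaluation.** The loss from fixing an order is the *adaptivity gap* (Dean et al., 2008). For halfspaces of independent bits and zero error, Deshpande et al. (2016) give an adaptive 3-approximation. Ghuge et al. (2021) give a fixed order with a constant ratio for score classification, and ratio $O(d^2\log d)$ for explainable evaluation of $d$ halfspaces. Those policies stop once no outcome of the unread variables can change the answer. With positive risk, stopping instead depends on the tail of the unread sum.

**Evaluation with error.** The closest result we know is by Blanc et al. (2021). For a halfspace of $n$ uniform bits, their adaptive black-box strategy has error $O(\alpha)$ and costs $O(\sqrt n/\alpha^2)$ times the optimum at error $\alpha$. Given the weights and a feasible budget, Theorem 2 with fixed $\gamma$ replaces this factor by $\mathrm{polylog}(1/\alpha)$. It does so with a fixed order, error $(1+\gamma)\alpha$, and any finitely supported product law. Naghshvar and Javidi (2012) study adaptivity for identifying a hidden hypothesis with repeatable experiments, which is a different target.

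**Borrowed ideas.** Doubling phases and a critical truncation scale come from Jiang et al. (2020) and Ghuge et al. (2021). Replacing small items by their means is familiar from stochastic knapsack (Bhalgat et al., 2011). Our random checkpoints follow the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Stopping with probability inversely proportional to the current loss follows Ma and Tzamos (2023).

## 3 Preliminary Study

Two examples locate the difficulty.

**Exact evaluation is the wrong benchmark.** Suppose each of $n$ frames independently overturns the default answer with probability $\alpha/n$. A zero-error policy reads all $n$ frames with probability at least $1-\alpha$. A policy with risk $\alpha$ reads none. Guarantees relative to the zero-error optimum therefore say little here.

**Adaptivity helps when each situation has its own decisive frame.** In a *selector instance*, frame 0 displays a uniform $k\in[m]$, and each of frames $1,\dots,m$ may *fire*. Suppose the answer changes if frame $k$ fires alone, but not if another frame fires alone. An adaptive policy reads two frames, while a comparably reliable fixed path needs $\Omega(m)$. Additive scores resist this construction, because a frame that overturns a large lead also overturns a small one. Our proofs turn this ordering into a guarantee for arbitrary frame laws.

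## 4 Method

### 4.1 Overview

We first find a fixed batch of frames that moves the probability of one score comparison almost as much as any adaptive policy with a smaller budget. Posterior probabilities are martingales, so they cannot keep moving. After a random number of batches, no cheap policy can substantially lower the probability of disagreement. We place one such checkpoint at each cost scale and halt by a threshold rule.

### 4.2 Additive references and fixed paths

All probabilities are conditional on the question and the coarse index. Frame $i\in[n]$ has cost $c_i>0$, finitely valued content $W_i$, and contribution $X_i=X_i(W_i)\in\mathbb R^D$. Write $c(S)=\sum_{i\in S}c_i$, $X_S=\sum_{i\in S}X_i$, and $\Sigma=z+X_{[n]}$ for a fixed offset $z$.

The reference answer $a_H$ is *polyhedral additive with $D$ tests* if every answer $a$ has a set $\mathcal T(a)\subseteq[D]$ such that
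$$
\{a_H\ne a\}=\bigcup_{b\in\mathcal T(a)}\{\Sigma_b<0\}. \tag{1}
$$
An argmax of $M$ additive scores has this form with $D=M(M-1)$. The coordinates are score differences, and small offsets encode tie-breaking. Attention pooling qualifies because the softmax denominator is common to all candidates. For several questions on one video, let $a_H$ be the vector of answers and add up their values of $D$. Risk is then the video-level probability of any disagreement.

An *adaptive policy* reads frames one at a time, may randomize, and returns an answer. Its *risk* is the probability that this answer differs from $a_H$. A pair $(C,\alpha)$ with $C>0$ and $0<\alpha<1$ is *feasible* if some adaptive policy has expected cost at most $C$ and risk at most $\alpha$.

A *fixed-path policy* reads a prefix of an order chosen independently of the contents. Ours looks only at nested sets $S_0\subseteq S_1\subseteq\cdots$. If it halts at look $\tau$, we charge it the *rescoring cost* $\sum_{\ell\le\tau}c(S_\ell)$.

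### 4.3 Stable checkpoints and the stopping rule

After reading $S$, the smallest available disagreement probability is
$$
r=\min_a\Pr(a_H\ne a\mid W_S).
$$
Let $r^\pi$ be this quantity after a further reading $\pi$. The *deficit* at budget $B$ and level $y$ is
$$
\Delta_S(B,y)=\max_\pi\ \mathbb E\big[(\min\{r,y\}-r^\pi)_+\mid W_S\big].
$$
The maximum is over deterministic adaptive readings that always spend at most $B$ on unread frames. Randomized readings are mixtures of these and obey the same bound.

Fix $\gamma\in(0,1]$ and set
$$
\beta=\frac\gamma2,\quad \kappa=\frac{\beta^2}{132},\quad \varepsilon=\frac{\beta\kappa}4,\quad \alpha_\ell=2^\ell\alpha,\quad L=\Big\lceil\log_2\frac1{\kappa\alpha}\Big\rceil .
$$
A *$K_0$-stable path* consists of deterministic disjoint blocks, numbered $0,\dots,L$, and a checkpoint for each. Block $\ell$ costs at most $K_02^\ell C$. Checkpoint $S_\ell$ contains all earlier blocks and a random part of block $\ell$, drawn independently of everything else. For all contents of the earlier blocks, we require
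$$
\mathbb E\Big[\sum_{j=0}^{\ell}\Delta_{S_\ell}\big(2^jC,\ (\ell-j+1)^2\alpha_\ell\big)\ \Big|\ \text{earlier blocks}\Big]\le\frac{\varepsilon\alpha_\ell}{4}. \tag{2}
$$
Thus cheaper competitors must be ineffective over a wider range of levels.

Draw independent uniforms $\omega_\ell\in(0,1)$ in advance, and let $r_\ell$ be the value of $r$ at $S_\ell$. The rule is
$$
\tau=\min\{\ell:\ r_\ell\le\kappa\alpha_\ell/\omega_\ell\}, \tag{3}
$$
and it returns the most probable reference answer at $\tau$. By the choice of $L$, we have $\tau\le L$.

**Proposition 1 (Stability suffices).** *If $(C,\alpha)$ is feasible, then rule (3) on a $K_0$-stable path has risk at most $(1+\gamma)\alpha$ and expected rescoring cost at most $10K_0C/\kappa$.*

*Proof sketch.* At a stable checkpoint, either $r_\ell$ is nearly as small as the benchmark's conditional error, or the benchmark is probably expensive or unusually error-prone. The latter events have a summable cost. Appendix C gives the proof.

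### 4.4 Independent frames

**Theorem 1 (Constant gap).** *Suppose the reference is polyhedral additive with $D$ tests, the frames are independent, and $(C,\alpha)$ is feasible. For every $\gamma\in(0,1]$ there is a fixed path on which rule (3) has risk at most $(1+\gamma)\alpha$ and expected rescoring cost at most $\mathrm{poly}(D,1/\gamma)\,C$.*

*Proof sketch.* Read an anchor set whose sum is much more spread out than anything the benchmark can collect from the other frames. The values seen by the benchmark are then negligible. What matters is which frames it removes from the unread sum. For a given tail probability, one set is best for every offset, and this yields a dominating batch (Appendix A). Repeating the batches gives (2) (Appendix B.2).

### 4.5 Hidden classes

Frames may be correlated through an unobserved scene type or through the true answer.

**Theorem 2 (Polylogarithmic gap, efficiently).** *Suppose the reference is polyhedral additive with $D$ tests, and the frames are independent given a hidden class with $R$ values. Given the class prior, tables of the class-conditional laws, the contributions and costs, a feasible $(C,\alpha)$, and $\gamma\in(0,1]$, one can construct a randomized fixed-path policy with risk at most $(1+\gamma)\alpha$ and expected rescoring cost at most*
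$$
\mathrm{poly}\big(D,\,R,\,1/\gamma,\,\log(2/\alpha)\big)\,C .
$$
*Constructing and running it takes a number of real-arithmetic operations and evaluations of $\Sigma\mapsto a_H$ that is polynomial in the input size and $1/(\gamma\alpha)$.*

*Proof sketch.* A greedy batch dominates at all tail probabilities above a floor. A logarithmic potential then stabilizes the class weights and the within-class violation probabilities together. Appendices B.3 and C.2 give the proof.

## 5 Limits of Fixed Paths

We test the two theorems against three questions.

**Q1:** Must the factor grow with the number of candidates and classes?
**Q2:** Does hidden dependence really cost a logarithm?
**Q3:** Can the risk slack or the polyhedral assumption be dropped?

**Theorem 3 (Lower bounds).** *Each row below is realized by an instance in which $(2,\alpha)$ is feasible. Every fixed-path policy that meets the stated risk has expected cost at least $m/32$, even without rescoring charges.*

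| | Frames | Reference | Range | Risk | $m$ |
|---|---|---|---|---|---|
| (a) | independent | argmax of $M\ge2$ | $\alpha\le1/(64M^4)$ | $2\alpha$ | $M(M-1)$ |
| (b) | $R$ classes | argmax of 2 | $\alpha\le1/8$ | $2\alpha$ | $R$ |
| (c) | 2 classes | argmax of 2 | $\alpha\le1/180$ | $2\alpha$ | $\lfloor\log_{10}\frac1{18\alpha}\rfloor$ |
| (d) | independent | argmax of 3 | $\gamma\le1/1500$, suitable $\alpha$ | $(1+\gamma)\alpha$ | $\lfloor\frac1{1500\gamma}\rfloor$ |
| (e) | independent | whether one sum is zero | $\alpha\le1/64$ | $2\alpha$ | $\lfloor\frac1{64\alpha}\rfloor$ |

Appendix D gives the constructions.

**Takeaway (Q1).** By (a) and (b), each ordered pair of candidates and each hidden class can have its own decisive frame.

**Takeaway (Q2).** By (c), Theorem 1 fails with one hidden bit. A given risk can be split between class weight and within-class tail probability in logarithmically many ways, and each split can require a different frame.

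**Takeaway (Q3).** By (d), no bounded factor is possible at exactly equal risk with three candidates. By (e), one nonconvex answer region can make the gap of order $1/\alpha$ or larger.

## 6 Conclusion

For polyhedral additive references and a small risk slack, adaptive frame selection is worth a constant factor under independence. With boundedly many hidden classes it is worth a factor polylogarithmic in $1/\alpha$. Both bounds survive rescoring from scratch.

The results are structural. Our exponents and constants are large, the frame laws are assumed known, and we report no experiments. We do not know whether the constant factor in Theorem 1 can be attained in polynomial time, or what the exact power of $\log(1/\alpha)$ is.

# Appendix

## A Dominating Batches

This section treats one test and independent frames. Let $U$ be the unread set, let $Y_i$ be the scalar contributions, and put $q=\Pr(z+Y_U<0)$. Write $q^\pi$ or $q^S$ for the posterior after a reading.

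A *payoff* is a convex nonincreasing function $g:[0,\infty)\to[0,1]$. By Jensen's inequality, revealing more frames never decreases the expected payoff of the posterior. Fix a budget $B$, and call frame $i$ *affordable* if $c_i\le B$.

### A.1 The anchor set

Let $Y_i'$ be an independent copy of $Y_i$. Put $v_i(t)=\mathbb E\min\{1,(Y_i-Y_i')^2/t^2\}$ for $t>0$, and $v_i(0)=\Pr(Y_i\ne Y_i')$.

We use Esseen's (1968) form of the Kolmogorov–Rogozin inequality. There is an absolute constant $C_0$ such that, for independent $Y_i$ and every closed interval $I$ of length $t>0$,
$$
\Pr(Y_H\in I)\le C_0\Big(\sum_{i\in H}v_i(t)\Big)^{-1/2}. \tag{4}
$$

**Lemma 1.** *Let $\rho>0$ and $\Lambda\ge1$. In polynomial time one can find a set $H$ with $c(H)\le4\Lambda/\rho+B$, a scale $t\ge0$, and numbers $\mu_i$ with the following properties. Call the affordable frames outside $H$ light, and put $\bar Y_i=(Y_i-\mu_i)\mathbf 1\{|Y_i-\mu_i|\le t\}$.*

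*(i) Every light frame has $\Pr(|Y_i-\mu_i|>t)\le\rho c_i$ and $\mathbb E\bar Y_i^2\le\rho c_it^2$.*

*(ii) For every nondecreasing $\phi:\mathbb R\to[0,1]$ and integer $k\ge0$, $\ \mathbb E\phi(Y_H+kt)\le\mathbb E\phi(Y_H)+kC_0/\sqrt\Lambda$.*

*Proof.* Let $H(t)$ be the set of affordable frames with $v_i(t)>\rho c_i$. It shrinks as $t$ grows, is empty for large $t$, and equals $H(0)$ for small $t$.

If $c(H(0))<4\Lambda/\rho$, take $t=0$ and $H=H(0)$. Otherwise let $t$ be the smallest integer power of two with $c(H(t))<4\Lambda/\rho$. Form $H$ by adding frames of $H(t/2)$ to $H(t)$ until the cost first reaches $4\Lambda/\rho$. Since $v_i(t)\ge v_i(t/2)/4$, we get $\sum_{i\in H}v_i(t)\ge\Lambda$.

Light frames have $v_i(t)\le\rho c_i$. Choosing the value $\mu_i$ of $Y_i'$ that minimizes the conditional expectation defining $v_i(t)$ gives (i).

Part (ii) is trivial for $t=0$. For $t>0$, each set $\{x:\phi(x)\le u<\phi(x+kt)\}$ lies in an interval of length $kt$. Apply (4) and integrate over $u\in[0,1]$. ∎

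Put $m_i=\mu_i+\mathbb E\bar Y_i$ and $m_A=\sum_{i\in A}m_i$. If $A$ is an adaptively read set of light frames whose cost is always at most $B'$, then
$$
\Pr(|Y_A-m_A|>t)\le2\rho B'. \tag{5}
$$
Indeed, each frame is chosen before its content is seen. So the expected number of $i\in A$ with $|Y_i-\mu_i|>t$ is at most $\rho B'$. Also, the martingale sum $\sum_{i\in A}(\bar Y_i-\mathbb E\bar Y_i)$ has second moment at most $\rho B't^2$. Markov's and Chebyshev's inequalities give (5). When $t=0$ the martingale sum vanishes.

### A.2 One batch for every offset

Let $0<\delta\le1/4$. A set $S\subseteq U$ *dominates* for $g$ if
$$
\mathbb Eg(q^\pi)\le\mathbb Eg(q^S)+\delta
$$
for every offset $z$ and every adaptive reading $\pi$ of cost at most $B$.

**Lemma 2.**

*(a) For each payoff, some set of cost $O(B\delta^{-3})$ dominates.*

*(b) For $0<f\le1$, one can find in polynomial time a single set of cost $O\big(B\delta^{-3}\log^4\frac1{\delta f}\big)$ that dominates for all $(2/f)$-Lipschitz payoffs.*

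*Proof.* It suffices to obtain loss $O(\delta)$ and then rescale $\delta$. Both parts apply Lemma 1 with $\rho B\le\delta$. For a set $A$ of light frames, define
$$
F_A(x)=\Pr\big(x+m_A+Y_{U\setminus(H\cup A)}<0\big),\qquad \phi_A=g\circ F_A,\qquad \phi=\max_{c(A)\le B}\phi_A .
$$
The functions $\phi_A$ and $\phi$ are nondecreasing. Put $\xi=z+Y_H$. After $H\cup A$ is read, the payoff is $\phi_A(\xi+Y_A-m_A)$. Giving $H$ to $\pi$ for free and using (5), we obtain
$$
\mathbb Eg(q^\pi)\le\mathbb E\phi(\xi+t)+2\delta. \tag{6}
$$

**Part (a).** Take $\rho=\delta/B$ and $\Lambda=\delta^{-2}$. For each integer $1\le k\le1/\delta$, consider the sets $\{x:\phi_A(x)\ge k\delta\}$ with $c(A)\le B$. They are upward closed in $\mathbb R$, hence ordered by inclusion. Choose $A_k$ giving the largest. Then $\max_k\phi_{A_k}\ge\phi-\delta$ everywhere.

Let $S=H\cup\bigcup_kA_k$. This set contains the two-stage reading that sees $H$ and then reads the $A_k$ that is best at $\xi-t$. By Jensen's inequality and (5),
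$$
\mathbb Eg(q^S)\ge\mathbb E\phi(\xi-t)-3\delta .
$$
Lemma 1(ii) and (6) finish this part.

**Part (b): construction.** Put
$$
\zeta=\delta f,\quad N=\lceil\log_2(1/\zeta)\rceil,\quad \lambda=4N,\quad B'=\big(2N(6N+1)+1\big)B,
$$
and take $\rho=\delta/B'$ and $\Lambda=(\lambda/\delta)^2$. For a light frame, let $V_i=(\mu_i-Y_i)\mathbf 1\{Y_i<\mu_i-t\}$ be its downward jump, and let $\nu_i(v)=\Pr(V_i\ge v)$.

Choose disjoint sets $G_1,\dots,G_{2N}$ of light frames in order. At step $k$, call an unused light frame *heavy at $v>0$* if $\nu_i(v)\ge2^{-k}c_i/B$. Let $v_k$ be the largest $v$ at which the heavy frames cost at least $6NB$ in total, or $0$ if there is none.

Put into $G_k$ all frames that are heavy at some $v>v_k$. If $v_k>0$, add frames heavy at $v_k$ until the cost first reaches $6NB$. Let $G=\bigcup_kG_k$ and $S=H\cup G$. Then $c(G)\le B'-B$, and $c(S)$ has the stated order.

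**Part (b): comparing jumps.** Fix a light set $A$ with $c(A)\le B$. We claim that $V_{A\setminus G}$ and $V_{G\setminus A}$ can be coupled so that
$$
\Pr(V_{A\setminus G}>V_{G\setminus A})\le2\zeta. \tag{7}
$$

Whenever $v_k>0$, the set $G_k\setminus A$ contains $N$ disjoint pieces, each of cost between $4B$ and $5B$. Let $V_j^*$ be the largest jump in the $j$th pieces over all $k$, or zero if there are no pieces. The $V_j^*$ are independent, and their sum is at most $V_{G\setminus A}$.

For $v>0$, let $k\in\{0,\dots,2N\}$ be the largest index with $v>v_k$, where $v_0=0$. Frames left after step $k$ are not heavy at $v$, so $\sum_{i\in A\setminus G}\nu_i(v)\le2^{-k}$. For $k=0$ this follows from Lemma 1(i).

If $k<2N$, then $v\le v_{k+1}$. On each piece of $G_{k+1}$, the sum of the $\nu_i(v)$ is therefore at least $2^{1-k}$, and it is at most $\rho B'\le1$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we get $\Pr(V_j^*\ge v)\ge2^{-k}$. In all cases,
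$$
\sum_{i\in A\setminus G}\nu_i(v)\le\Pr(V_j^*\ge v)+4^{-N}.
$$

Scan $A\setminus G$ in a fixed order. Given the past, the $j$th positive jump (zero if there is none) has tail at most the left side. A quantile coupling makes it at most $V_j^*$, except with probability $4^{-N}$. More than $N$ positive jumps occur with probability at most $\delta^N\le\zeta$. Since $N4^{-N}\le\zeta$, this proves (7).

**Part (b): comparing tails.** On any fixed light set of cost at most $B'$, the variables $\bar Y_i-\mathbb E\bar Y_i$ are bounded by $2t$ and have total variance at most $t^2$. By Bernstein's inequality, their sum exceeds $\lambda t$ in absolute value with probability at most $2e^{-\lambda/2}\le\zeta$.

Let $Z=x+m_{A\cup G}+\lambda t+Y_{U\setminus(H\cup A\cup G)}$. Dropping upward jumps and using (7) gives
$$
F_G(x+2\lambda t)\le\Pr(Z<V_{A\setminus G})+\zeta\le\Pr(Z<V_{G\setminus A})+3\zeta .
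$$
With probability at least $1-\delta$, no frame of $G\setminus A$ has $Y_i>\mu_i+t$. Conditioning on this event preserves independence and stochastically increases each $V_i$. Therefore
$$
F_A(x)\ge(1-\delta)\Pr(Z<V_{G\setminus A})-\zeta .
$$
Together, these give $F_G(x+2\lambda t)\le F_A(x)/(1-\delta)+5\zeta$.

Convexity gives $g(u/(1-\delta))\ge g(u)-\delta$. With the Lipschitz bound, we obtain $\phi_G(x+2\lambda t)\ge\phi(x)-11\delta$. By (5),
$$
\mathbb Eg(q^S)\ge\mathbb E\phi\big(\xi-(2\lambda+1)t\big)-13\delta .
$$
Lemma 1(ii) with $k=2\lambda+2$, together with (6), completes the proof. ∎

## B Stable Paths

### B.1 From single tests to answers

At the current state, let $q_b$ be the probability that $\Sigma_b<0$, and let $r_a$ be the probability that $a_H\ne a$.

We use the payoff $g_y(q)=(1-q/y)_+^2$, which is $(2/y)$-Lipschitz. Put $u=(1-q/y)_+$, and let $u'$ be its value after a reading $\pi$. Since $\mathbb Eu'\ge u\ge0$, we have $\mathbb E(u'-u)^2\le\mathbb Eu'^2-u^2$. Hence
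$$
\mathbb E\big|\min\{q^\pi,y\}-\min\{q,y\}\big|\le y\sqrt{\mathbb Eg_y(q^\pi)-g_y(q)}. \tag{8}
$$

**Lemma 3.** *Let the unread frames be independent. For every answer $a$ and every transcript of $\pi$, with read set $A$,*
$$
r_a-r_a^\pi\le\sum_{b\in\mathcal T(a)}\Big[(q_b-q_b^\pi)_++\mathbb E(q_b-q_b^A)_+\Big].
$$
*The expectation is over a fresh reading of the now fixed set $A$.*

*Proof.* Compare the observed contents of $A$ with a fresh copy, using the same remaining frames. By (1), $r_a-r_a^\pi$ is at most the sum over $b\in\mathcal T(a)$ of the probability that test $b$ is violated with the fresh copy but not with the observed contents.

Given the fresh copy, both violations are lower-tail events of the same scalar sum, so they are nested. The probability in question is therefore $\mathbb E(q_b^A-q_b^\pi)_+$. Split this difference at $q_b$. Since $\mathbb Eq_b^A=q_b$, we have $\mathbb E(q_b^A-q_b)_+=\mathbb E(q_b-q_b^A)_+$. ∎

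### B.2 Independent frames: proof of Theorem 1

Let $I_b=\max_\pi\mathbb Eg_y(q_b^\pi)-g_y(q_b)$, with the maximum over readings of cost at most $B$. We claim that
$$
\Delta_S(B,y)\le2y\sum_b\sqrt{I_b}. \tag{9}
$$
Put $d_b=|\min\{q_b^\pi,y\}-\min\{q_b,y\}|$, and let $a$ be the best answer after $\pi$.

If some $b\in\mathcal T(a)$ has $q_b\ge y$, then $r^\pi\ge q_b^\pi\ge y-d_b$. Otherwise, Lemma 3 and (8) give $r-r^\pi\le\sum_b(d_b+y\sqrt{I_b})$. Taking expectations and using (8) proves (9).

**The schedule.** Block $\ell$ has one task for each test $b$ and each $d\in\{0,\dots,\ell\}$, with parameters
$$
B=2^{\ell-d}C,\qquad y=(d+1)^2\alpha_\ell,\qquad T_d=\big\lceil2\big(16D(d+1)^4/\varepsilon\big)^2\big\rceil .
$$
Execute this task at times $1/T_d,2/T_d,\dots,1$, breaking ties in a fixed order. An execution reads the batch of Lemma 2(a) for the current unread set, test $b$, payoff $g_y$, and $\delta=1/T_d$.

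Batches do not depend on the offset, so the block is deterministic. Its cost is
$$
\sum_dO\big(DT_d^4\,2^{\ell-d}C\big)=O(D^9\varepsilon^{-8})\,2^\ell C .
$$
Let $S_\ell$ contain everything read by a uniformly random time in $[0,1)$.

**Stability.** Condition on the earlier blocks and fix a task. Let $\Psi(s)$ be the expectation of $g_y(q_b)$ after all executions up to time $s$. It is nondecreasing and lies in $[0,1]$.

For $s\in[(k-1)/T_d,\,k/T_d)$, take a reading that attains $I_b$ at time $s$. Give it for free every frame read before this task's execution at time $k/T_d$. Jensen's inequality and Lemma 2(a) yield
$$
\mathbb E[I_b\text{ at time }s]\le\Psi(k/T_d)-\Psi((k-1)/T_d)+1/T_d .
$$
Averaging over $s$ gives $\mathbb EI_b\le2/T_d$ at the checkpoint. By (9), the left side of (2) is at most
$$
\sum_d2(d+1)^2\alpha_\ell\,D\sqrt{2/T_d}\le\frac{\varepsilon\alpha_\ell}{8}\sum_d(d+1)^{-2}\le\frac{\varepsilon\alpha_\ell}4 .
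$$
The path is thus $O(D^9\varepsilon^{-8})$-stable, and Proposition 1 proves Theorem 1. ∎

### B.3 Hidden classes: the path for Theorem 2

Let $w_h$ be the current posterior weight of class $h$. Write $P_h$ and $\mathbb E_h$ for the conditional law and expectation given that class, and $P$ for the mixture. Let $q_{hb}$ and $r_{ha}$ be the class-conditional versions of $q_b$ and $r_a$. Set
$$
\eta=\frac{\varepsilon}{120RD(L+1)^3},\qquad \delta=\eta^4,\qquad f=\min\Big\{\frac{\eta^2}R,\ \frac{\varepsilon\alpha}{16R(L+1)}\Big\}.
$$

**The batch.** For budget $B$, let $S$ be the union of the following sets of unread frames.

1. For each $(h,b)$, take the set of Lemma 2(b) under $P_h$.
2. For each pair $h,h'$, let $\mathrm{BC}_i=\sum_w\sqrt{P_h(W_i=w)P_{h'}(W_i=w)}$. Take affordable frames in decreasing order of $-\log(\mathrm{BC}_i)/c_i$ until the cost reaches $B$ or none remain.

By the fractional knapsack bound, $\prod_{i\in S}\mathrm{BC}_i\le\prod_{i\in A}\mathrm{BC}_i$ whenever $c(A)\le B$. Induction on a decision tree shows that the Bhattacharyya coefficient of its two transcript laws is at least the smallest such product along a branch. Combining this with $1-\mathrm{BC}\le\mathrm{TV}\le\sqrt{2(1-\mathrm{BC})}$ gives
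$$
\mathrm{TV}(P_h^\pi,P_{h'}^\pi)\le\sqrt{2\,\mathrm{TV}(P_h^S,P_{h'}^S)} \tag{10}
$$
for every reading $\pi$ of cost at most $B$. Superscripts denote transcript laws.

**The potential.** Both $w_h$ and $w_hq_{hb}$ are martingales under $P$. Define
$$
\Phi=-\sum_h\log(w_h+f)-\sum_{h,b}\log(w_hq_{hb}+f).
$$
Its range has length at most $R(D+1)\log(2/f)$, and each term is a submartingale.

**Lemma 4.** *If reading $S$ increases $\Phi$ by at most $\delta^2/2$ in conditional expectation, then the current deficit satisfies $\Delta(B,y)\le14RD\eta\,y+2Rf$ for all $y>0$.*

*Proof.* Let $x$ be one of the martingales in $\Phi$. Pinsker's inequality, applied to the density $(x^S+f)/(x+f)$, gives $\mathbb E|x^S-x|\le\delta(x+f)$.

Call $h$ *visible* if $w_h\ge f$. Since $dP_h^S/dP^S=w_h^S/w_h$, every visible class has $\mathrm{TV}(P_h^S,P^S)\le\delta$. By (10), the transcript laws of $\pi$ under two visible classes are within $2\eta^2$. The other classes have total weight at most $Rf\le\eta^2$. Hence
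$$
\mathrm{TV}(P_h^\pi,P^\pi)\le3\eta^2\quad\text{for visible }h. \tag{11}
$$

For visible $h$, put $y_{hb}=q_{hb}+f/w_h\ge f$. Then
$$
w_h\mathbb E_h|q_{hb}^S-q_{hb}|\le\mathbb E|w_h^Sq_{hb}^S-w_hq_{hb}|+q_{hb}\,\mathbb E|w_h^S-w_h|\le3\delta\,w_hy_{hb}.
$$
So under $P_h$, reading $S$ raises the expected payoff $g_{y_{hb}}$ by at most $6\delta$. By Lemma 2(b), no reading of cost at most $B$ raises it by more than $7\delta$. By (8), every such reading satisfies
$$
\mathbb E_h(q_{hb}-q_{hb}^\pi)_+\le3\eta^2y_{hb}. \tag{12}
$$

Call a transcript *good* if $w_h^\pi\ge(1-\eta)w_h$ and $q_{hb}^\pi\ge q_{hb}-\eta y_{hb}$ for all visible $h$ and all $b$. By (11), (12), and Markov's inequality, a transcript fails to be good with $P$-probability at most
$$
3R\eta+RD(3\eta+3\eta^2)\le9RD\eta .
$$

On a good transcript, Lemma 3 under $P_h$ and (12) give
$$
w_hr_{ha}^\pi\ge w_hr_{ha}-4\eta\sum_{b\in\mathcal T(a)}w_hy_{hb}\ge(1-4D\eta)\,w_hr_{ha}-4D\eta f .
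$$
The last step uses $q_{hb}\le r_{ha}$ for $b\in\mathcal T(a)$. Summing over visible classes, with $w_h^\pi\ge(1-\eta)w_h$, yields $r^\pi\ge(1-5D\eta)r-2Rf$. Other transcripts contribute at most $y$ to the deficit, which proves the lemma. ∎

**The path.** Let block $\ell$ consist of
$$
T=\big\lceil2R(D+1)\log(2/f)/(\eta\delta^2)\big\rceil
$$
successive batches with $B=2^\ell C$. Batches depend only on the unread set, so the block is deterministic. Place $S_\ell$ just before a uniformly random batch.

The expected increments of $\Phi$ are nonnegative and telescope. By Markov's inequality, the hypothesis of Lemma 4 fails at the checkpoint with probability at most $\eta$. Therefore
$$
\mathbb E\Delta_{S_\ell}(B,y)\le15RD\eta y+2Rf .
$$
The deficit is nondecreasing in the budget, so the left side of (2) is at most
$$
15RD\eta(L+1)^3\alpha_\ell+2R(L+1)f\le\varepsilon\alpha_\ell/4 .
$$
The path is $K_0$-stable with $K_0=\mathrm{poly}(D,R,1/\gamma,\log(2/\alpha))$, and it is computable in polynomial time.

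## C Stopping

### C.1 Proof of Proposition 1

Fix a policy $\pi$ witnessing feasibility. Let $J$ be the least $j\ge0$ such that its cost is at most $2^jC$. Let $\mathcal F_\ell$ be generated by the checkpoints $S_0,\dots,S_\ell$ and their contents, and put $e_\ell=\Pr(\pi\text{ errs}\mid\mathcal F_\ell)$. Then $e_\ell$ is a martingale and $r_\ell$ is a supermartingale.

For the analysis, define
$$
\sigma=\min\{\ell:\ r_\ell\le(1+\beta)e_\ell+\kappa\alpha_\ell\}\le L,\qquad \Gamma=\sum_{\ell=0}^L2^\ell\Pr(\sigma\ge\ell).
$$

**Step 1: $\Gamma\le66/\beta$.** Fix $\ell$. For $j\le\ell$, write
$$
y_j=(\ell-j+1)^2\alpha_\ell,\quad \Delta_j=\Delta_{S_\ell}(2^jC,y_j),\quad p_j=\Pr(J=j\mid\mathcal F_\ell),\quad e_{\ell j}=\Pr(J=j,\ \pi\text{ errs}\mid\mathcal F_\ell).
$$
Truncate $\pi$ before its cost would exceed $2^jC$, and give it $S_\ell$ for free. Its transcript and coins determine the event $\{J=j\}$ and its answer on that event. The definition of the deficit therefore gives
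$$
p_j\min\{r_\ell,y_j\}\le e_{\ell j}+\Delta_j. \tag{13}
$$

Suppose that $\sum_j\Delta_j\le\varepsilon\alpha_\ell$ and $\sigma>\ell$. Summing (13) over those $j$ with $y_j\ge r_\ell$ bounds their total conditional probability by
$$
\frac{e_\ell+\varepsilon\alpha_\ell}{r_\ell}<\frac1{1+\beta}.
$$
So the other values of $J$ carry probability more than $\beta/2$. For $j\le\ell$ with $y_j<r_\ell$, inequality (13) gives $p_j\le(e_{\ell j}+\Delta_j)/y_j$. Since $\varepsilon\le\beta/4$, it follows that
$$
Q_\ell:=\Pr(J>\ell\mid\mathcal F_\ell)+\sum_{j\le\ell}\frac{e_{\ell j}}{y_j}>\frac\beta4 .
$$

The event $\{\sigma\ge\ell\}$ is determined by the earlier blocks and checkpoints. By (2) and two applications of Markov's inequality,
$$
\Pr(\sigma\ge\ell+1)\le\tfrac14\Pr(\sigma\ge\ell)+\tfrac4\beta\,\mathbb EQ_\ell .
$$
Feasibility gives $\sum_\ell2^\ell\Pr(J>\ell)\le2$. It also gives
$$
\sum_\ell\sum_{j\le\ell}\frac{\Pr(J=j,\ \pi\text{ errs})}{(\ell-j+1)^2\alpha}\le2 .
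$$
Thus $\sum_\ell2^\ell\mathbb EQ_\ell\le4$. Hence $\Gamma\le1+\Gamma/2+32/\beta$, which gives $\Gamma\le66/\beta$.

**Step 2: risk.** The risk of rule (3) is $\mathbb Er_\tau$. Optional stopping gives $\mathbb Er_\sigma\le(1+\beta)\alpha+\kappa\alpha\Gamma$.

On reaching look $\ell$, the rule halts with probability $\min\{1,\kappa\alpha_\ell/r_\ell\}$. Therefore
$$
\mathbb E[r_\tau;\ \tau<\sigma]\le\sum_\ell\kappa\alpha_\ell\Pr(\sigma>\ell)\le\kappa\alpha\Gamma .
$$
The supermartingale property gives $\mathbb E[r_\tau;\ \tau\ge\sigma]\le\mathbb Er_\sigma$. Adding the two bounds,
$$
\mathbb Er_\tau\le(1+\beta+132\kappa/\beta)\,\alpha=(1+\gamma)\alpha .
$$

**Step 3: cost.** Continuing past look $\ell$ requires $r_\ell>\kappa\alpha_\ell$. Hence
$$
\mathbb E[r_\ell;\ \tau=\ell]=\mathbb E\big[\min\{r_\ell,\kappa\alpha_\ell\};\ \tau\ge\ell\big]\ge\kappa\alpha_\ell\Pr(\tau>\ell).
$$
Summing and using Step 2 gives $\sum_\ell2^\ell\Pr(\tau>\ell)\le2/\kappa$. Since $c(S_\ell)\le2^{\ell+1}K_0C$, the expected rescoring cost is at most $2K_0C(1+4/\kappa)\le10K_0C/\kappa$. ∎

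### C.2 Implementing the rule for Theorem 2

Use the path of Appendix B.3, with $\gamma/2$ in place of $\gamma$. At each look, compute the class weights and draw $N$ completions of the unread frames. Estimate $r_\ell$ by one minus the frequency of the most common reference answer, and return that answer on halting.

The empirical answer distribution has expected Euclidean error at most $N^{-1/2}$. The threshold in (3) has density at most $1/(\kappa\alpha_\ell)$. So the estimated and exact rules halt at different looks with probability at most $2N^{-1/2}/(\kappa\alpha)$. Choosing the empirical answer adds at most $2(L+1)N^{-1/2}$ to the risk. The rescoring cost never exceeds $8K_0C/(\kappa\alpha)$.

A suitable $N=\mathrm{poly}(1/(\gamma\alpha))$ therefore adds at most $\gamma\alpha/2$ to the risk and at most $K_0C$ to the expected cost. With Proposition 1, this proves Theorem 2. ∎

## D Proof of Theorem 3

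We use selector instances in which frames $0,\dots,m$ have unit cost and $k$ is uniform. The adaptive policy reads frames $0$ and $k$, and answers according to whether frame $k$ fired.

Call an input *quiet* if no frame fires. In every construction, this has probability at least $1/2$ given $k$. For a fixed-path policy, let $s$ be the probability, over $k$ and its coins, that it reads frame $k$ on the quiet input. We use two facts.

**(F1) If $s\ge1/2$, the expected cost is at least $m/32$.** The order is independent of $k$, so frame $k$ has position beyond $m/4$ with probability at least $3/4$. The quiet run therefore reads more than $m/4$ frames with probability at least $1/4$.

**(F2)** Suppose that, given $k$, frame $k$ fires alone with probability at least $p/2$, where $p\le1$, and that this changes the reference. **Then risk at most $p/4$ forces $s\ge1/2$.** A run that misses frame $k$ gives the same answer on both inputs, so the risk is at least $(1-s)p/2$.

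**(a)** Index the frames by ordered pairs of distinct candidates, and let each fire independently with probability $p=\sqrt\alpha/m$. For $k=(a,a')$, the selector gives score $10$ to $a$, score $8.5$ to $a'$, and $0$ to the rest. A firing frame $(u,u')$ moves one unit of score from $u$ to $u'$.

If at most one frame fires, then $a'$ wins when frame $k$ fires, and $a$ wins otherwise. The adaptive risk is thus at most $(mp)^2=\alpha$. Since $2\alpha\le p/4$, (F2) and (F1) apply.

**(b)** Let the class be $k$. Under class $k$, only frame $k$ can fire, and it does so with probability $1/2$. Firing reverses the sign of the score difference. The adaptive risk is zero. Apply (F2) with $p=1$, then (F1).

**(c)** Put $p=9\alpha$ and $p_j=10^{-j}$, so that $p\le p_m/2$. Given $k$, let class 2 have probability $p/p_k$. Under class 1, nothing fires. Under class 2, frame $j$ fires with probability $p_j$, independently of the selector and of the other frames.

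The selector contributes $2^k-\tfrac12$ to the score difference, and a firing frame $j$ contributes $-2^j$. The sum is negative exactly when some frame $j\ge k$ fires.

Given $k$, the adaptive risk is at most $(p/p_k)\sum_{j>k}p_j\le p/9=\alpha$. Frame $k$ fires alone with probability at least $8p/9$. Since $2\alpha\le p/4$, (F2) and (F1) apply.

**(d)** Let the frames fire independently with probability $p=1/(15m)$, and put
$$
v=-2^k+\sum_{j\text{ fires}}2^j .
$$
Then $v=0$ exactly when frame $k$ fires alone. Candidate 3 receives score $-v$. One further independent frame, of cost $200m/p$, adds one of four score vectors:

| Vector | Probability |
|---|---|
| $(2^{m+2},0,0)$ | $0.40$ |
| $(0,2^{m+2},0)$ | $0.30$ |
| $(-1,0,-\tfrac12)$ | $0.15$ |
| $(0,-1,\tfrac12)$ | $0.15$ |

Given $v$, the winning probabilities of the three candidates are:

- $(0.40,0.30,0.30)$ for $v<0$;
- $(0.40,0.45,0.15)$ for $v=0$;
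- $(0.55,0.45,0)$ for $v>0$.

Measure a policy's gain in success probability over always answering 1. Without the costly frame, answering 2 gains $0.05$ when $v=0$ and loses $0.1$ otherwise. Answering 3 never gains. The adaptive policy answers 2 if frame $k$ fires and 1 otherwise. It gains at least $p(0.05-0.15mp)=0.04p$. Let $\alpha$ be its risk.

Since $\gamma\le p/100$, a policy with risk at most $(1+\gamma)\alpha$ gains at least $0.03p$. Suppose such a fixed-path policy costs less than $m/32$. It then reads the costly frame with probability at most $0.005p$. Make it halt instead of reading that frame, which leaves a gain of at least $0.025p$.

If its quiet run misses frame $k$, it answers identically on the quiet input and on the input where frame $k$ fires alone. Its net gain on these two inputs is then nonpositive. Its total gain is therefore at most $0.05ps$. This forces $s\ge1/2$, contradicting (F1).

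**(e)** Use the sum $v$ from (d), with firing probability $p=\sqrt{\alpha/m}$ and no costly frame. Let the reference report whether $v=0$. The adaptive policy errs only if frame $k$ and another frame both fire, which has probability at most $mp^2=\alpha$. Since $2\alpha\le p/4$, (F2) and (F1) complete the proof. ∎
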